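# Optimal rates with unbounded gradients in stochastic saddle-point optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic convex-concave games in which both the domain and the gradient noise are unbounded. Neu and Okolo (2024) bounded the expected duality gap in this setting by a quantity of order $(R_x^2+R_y^2+1)/\sqrt T$, where $R_x$ and $R_y$ are the comparator norms. They asked whether the linear scaling obtained by tuning is possible when these norms are unknown. We settle this question for unconstrained bilinear games. For every comparator set that contains a saddle point, we obtain the tuned rate $(R_xR_y+R_x+R_y)/\sqrt T$, with no knowledge of the radii and no logarithmic factors, and we show that this rate is optimal. We also strengthen their theorem for general divergences. Our bound holds with high probability for all comparators at once, permits infinite variance, and permits gradients that grow at any known rate. Its dependence on the confidence level is optimal.

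## 1 Introduction

This paper is about solving $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ from noisy gradients, where $f$ is convex-concave and the size of the solution is unknown. In such problems, the noise seen by one player typically grows with the iterates of the other. Projections stop this feedback, but they require a radius. Neu and Okolo (2024) showed that regularization can replace projections. We ask how much of the performance of a well-chosen radius can be kept in this way.

It helps to start with the bilinear objective
$$f(x,y)=x^\top My+b^\top x-c^\top y,$$
observed through noisy copies of $M,b,c$ with root-mean-square sizes $L_M,L_b,L_c$. Let $\operatorname{Gap}(R_x,R_y)$ be the duality gap against comparators with norms at most $R_x$ and $R_y$. For step sizes $\eta_x,\eta_y$, Theorem 3.1 of Neu and Okolo gives
$$\mathbb E\operatorname{Gap}(R_x,R_y)\le \frac{R_x^2}{\eta_xT}+\frac{R_y^2}{\eta_yT}+2\eta_x(L_M^2R_y^2+L_b^2)+2\eta_y(L_M^2R_x^2+L_c^2).$$
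When the radii are unknown, their step sizes make this of order
$$\frac{L_M(R_x^2+R_y^2)+(L_b^2+L_c^2)/L_M}{\sqrt T}.\tag{1}$$
When the radii are known, the best step sizes give
$$\frac{L_MR_xR_y+L_bR_x+L_cR_y}{\sqrt T},\tag{2}$$
which is linear in each radius. With unit constants, $R_x=1$ and $R_y=R$, reaching accuracy $\varepsilon$ takes $R^4/\varepsilon^2$ samples under (1) and $R^2/\varepsilon^2$ under (2). Whether linear scaling is possible without tuning is the main question left open in their paper.

We make three contributions.

1. We attain (2) simultaneously for all radii large enough to enclose a saddle point, without knowing the radii, $L_b$ or $L_c$ (Theorem 1).
2. For general games and divergences, we prove a high-probability bound with rate $(\log(1/\delta)/T)^{1-1/\alpha}$, assuming only a moment of order $\alpha\in(1,2]$ and a known growth rate (Theorem 2). It turns the general bound of Neu and Okolo into a high-probability bound under their own assumptions (Corollary 3). It also gives (2) with high probability (Corollary 4).
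3. We prove a matching lower bound (Theorem 5). In particular, the product $R_xR_y$ in (2) cannot be replaced by $R_x+R_y$, even if the radii are known.

The closest other work is that of Jacobsen and Cutkosky (2023). For gradients satisfying $\|g_t\|\le G+L\|z_t\|$ in every round, they obtain a gap of $\widetilde O((G\|z^*\|+L\|z^*\|^2)/\sqrt T)$. They also prove a lower bound for adversarial online learning. Alacaoglu, Malitsky and Wright (2025) develop anytime versions of the method of Neu and Okolo, and Alacaoglu (2026) obtains near-optimal residual bounds for smooth problems under the same noise growth. These guarantees depend on the joint distance of the two players from the initial point, and the stochastic ones hold in expectation under finite variance. Li et al. (2022) and Du et al. (2022) analyze averaged stochastic extragradient on bilinear games. Our analysis of a single run is of the same kind. What is new in Theorem 1 is the way two runs are combined.

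High-probability bounds under heavy tails are known when the algorithm is given a bound on the distance to the solution (Sadiev et al., 2023). They are also known, up to extra logarithms, when the noise moments are uniformly bounded (Zhang and Cutkosky, 2022). We make neither assumption. In Lipschitz convex minimization, adapting to an unknown distance has an unavoidable logarithmic price in expectation and a doubly logarithmic price in probability (Carmon and Hinder, 2024). Our results show that in unconstrained bilinear games the price is a constant.

**Notations.** We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. Expectation given the history before the $t$-th oracle call is $\mathbb E_t$. The letter $C$ denotes a universal constant.

## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal Y$ are closed, convex and finite-dimensional. After a translation, the initial point is $0\in\mathcal Z$. When queried at $z_t$, the oracle returns $\tilde g_t$ with
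$$g_t:=\mathbb E_t\tilde g_t\in\partial_xf(x_t,y_t)\times\partial_y(-f)(x_t,y_t).$$
The duality gap of an output $(\bar x,\bar y)$ against a comparator $z^*=(x^*,y^*)$ is
$$G(z^*)=f(\bar x,y^*)-f(x^*,\bar y).$$
Comparators may depend on all the observations. We reserve $(x^\circ,y^\circ)$ for a saddle point, and define
$$\operatorname{Gap}(R_x,R_y)=\sup\{G(z^*):z^*\in\mathcal Z,\ \|x^*\|_2\le R_x,\ \|y^*\|_2\le R_y\}.$$
This is nonnegative if the comparator set contains a saddle point, which is the usual requirement for using it as a merit function.

In an *unconstrained bilinear game*, the domains are whole Euclidean spaces. As in Neu and Okolo (2024), each round provides an independent unbiased sample $(\hat M,\hat b,\hat c)$ of $(M,b,c)$. We use $\hat M$ only through matrix-vector products. Saddle points are the solutions of $My^\circ+b=0$ and $M^\top x^\circ=c$. Given one, we have $f(x,y)=(x-x^\circ)^\top M(y-y^\circ)+\text{const}$, and hence
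$$G(x^*,y^*)=\langle M^\top\bar x-c,\;y^*-y^\circ\rangle-\langle M\bar y+b,\;x^*-x^\circ\rangle.\tag{3}$$

## 3 Algorithms and main results

We first treat bilinear games in Euclidean geometry, then general games, and finally lower bounds. Full proofs are in Appendix A.

### 3.1 Unconstrained bilinear games

Assume that $\|M\|_{\rm op}\le K$ with $K>0$, and that for all $x$ and $y$,
$$\begin{aligned}
\mathbb E\|(\hat M-M)y\|_2^2&\le\sigma_M^2\|y\|_2^2, &\qquad \mathbb E\|\hat b-b\|_2^2&\le\sigma_b^2,\\
\mathbb E\|(\hat M-M)^\top x\|_2^2&\le\sigma_M^2\|x\|_2^2, &\qquad \mathbb E\|\hat c-c\|_2^2&\le\sigma_c^2.
\end{aligned}\tag{4}$$
The assumptions of Neu and Okolo imply these with $K=\sigma_M=L_M$, $\sigma_b=L_b$ and $\sigma_c=L_c$.

A primal-dual method rotates its iterates around the saddle point. A large $y^\circ$ therefore makes $x_t$ large too, even when $x^\circ$ is small, and both players suffer the noise of the larger one. We avoid this by solving two auxiliary games,
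$$f_1(x,y)=x^\top(My+b),\qquad f_2(x,y)=y^\top(M^\top x-c),$$
which have saddle points $(0,y^\circ)$ and $(x^\circ,0)$. We keep only the $y$-part of the first solution and the $x$-part of the second.

The sampled gradient operators of these games are
$$\hat F_1(x,y)=(\hat My+\hat b,\;-\hat M^\top x),\qquad \hat F_2(x,y)=(\hat My,\;-\hat M^\top x+\hat c).$$
Let $T\ge2$, $N=\lfloor T/2\rfloor$ and $\eta=1/(K+5\sigma_M\sqrt N)$. For each $i\in\{1,2\}$, start from $z_1=0$ and run $N$ steps of the extragradient method (Korpelevich, 1976):
$$w_t=z_t-\eta\hat F_i(z_t),\qquad z_{t+1}=z_t-\eta\hat F_i(w_t).$$
Each evaluation within a run uses a fresh sample, and the two runs may share their samples. Let $\bar y$ be the $y$-part of $\frac1N\sum_t w_t$ in the first run, and let $\bar x$ be the $x$-part of this average in the second. We call this method *split extragradient*.

**Theorem 1.** *Assume (4), and suppose that the game has a saddle point with $\|x^\circ\|_2\le D_x$ and $\|y^\circ\|_2\le D_y$. Define*
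$$\varepsilon_x=\frac{2KD_x}{N}+\frac{27\sigma_MD_x+9\sigma_c}{\sqrt N},\qquad \varepsilon_y=\frac{2KD_y}{N}+\frac{27\sigma_MD_y+9\sigma_b}{\sqrt N}.$$
*Then, against every data-dependent comparator, split extragradient satisfies*
$$\mathbb E\,G(x^*,y^*)\le\varepsilon_y\sqrt{\mathbb E\|x^*-x^\circ\|_2^2}+\varepsilon_x\sqrt{\mathbb E\|y^*-y^\circ\|_2^2}.$$
*In particular, for all $R_x\ge D_x$ and $R_y\ge D_y$,*
$$\mathbb E\operatorname{Gap}(R_x,R_y)\le 2R_x\varepsilon_y+2R_y\varepsilon_x\le C\left(\frac{KR_xR_y}{T}+\frac{\sigma_MR_xR_y+\sigma_bR_x+\sigma_cR_y}{\sqrt T}\right).$$

The algorithm uses only $K$, $\sigma_M$ and $T$. With $K=\sigma_M=L_M$, it has the information needed for (1) and achieves (2). The theorem also improves on (2) in two ways. For a fixed game, the bound grows linearly in the comparator. Moreover, the leading term involves only the variance of $\hat M$, so that for an exactly known matrix it is $(\sigma_bR_x+\sigma_cR_y)/\sqrt T$.

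*Proof sketch.* The first run never sees $c$, so its residual depends on $D_y$ and not on $D_x$. The reverse holds for the second run. Identity (3) shows that the gap depends on the output only through these two residuals, so it does not matter that $\bar x$ and $\bar y$ come from different runs.

### 3.2 General games and general divergences

Let $\omega:\mathcal Z\to[0,\infty)$ be lower semicontinuous and $1$-strongly convex with respect to a norm $\|\cdot\|$, with $\omega(0)=0$. A Bregman divergence from the initial point is the typical example. Gradient growth is measured in a second norm $|\cdot|\ge\|\cdot\|$. We assume that
$$\big(\mathbb E_t\|\tilde g_t\|_*^\alpha\big)^{1/\alpha}\le(r_0+|z_t|)\,L(|z_t|).\tag{5}$$
Here $\alpha\in(1,2]$, $r_0>0$, and $L:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. The algorithm knows $\alpha$ and $L$, but not $r_0$.

The sub-bilinear games of Neu and Okolo have $\alpha=2$ and constant $L$. Any oracle whose $\alpha$-th moment is bounded on bounded sets satisfies (5) for some $L$.

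Given $\delta\in(0,1)$, set $\ell=\log(3/\delta)$, assume $T\ge\ell$, and define
$$m=\lfloor3\ell\rfloor,\qquad \Lambda(\rho)=480\,T^{1/\alpha}\ell^{1-1/\alpha}L(\rho).$$
Our method, *trimmed dual averaging*, is a variant of dual averaging (Nesterov, 2009). Starting from $\theta_0=0$ and $\rho_0=0$, it repeats the following steps for $t=1,\dots,T$.

1. For $\rho\ge0$, let
$$z_t(\rho)=\arg\min_{z\in\mathcal Z}\big\{\langle\theta_{t-1},z\rangle+\Lambda(\rho)\big(\omega(z)+\rho|z|\big)\big\}.$$
Let $\rho_t$ be the smallest $\rho\ge\rho_{t-1}$ with $|z_t(\rho)|\le\rho$, and query the oracle at $z_t=z_t(\rho_t)$.
2. If $\tilde g_t\neq0$, assign it to the class $\lfloor\log_2\|\tilde g_t\|_*\rfloor$. Set $\hat g_t=0$ if $\tilde g_t$ is among the first $m$ gradients of its class, and $\hat g_t=\tilde g_t$ otherwise.
3. Set $\theta_t=\theta_{t-1}+\hat g_t$.

The output is $\frac1T\sum_tz_t$.

The number $\rho_t$ is the largest norm of an iterate so far. In the unconstrained Euclidean case, with $\omega=\frac12\|\cdot\|_2^2$ and constant $L$, the first step is a soft threshold:
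$$\rho_t=\max\Big\{\rho_{t-1},\frac{\|\theta_{t-1}\|_2}{2\Lambda}\Big\},\qquad z_t=-\Big(\frac{\|\theta_{t-1}\|_2}{\Lambda}-\rho_t\Big)_+\frac{\theta_{t-1}}{\|\theta_{t-1}\|_2}.$$

**Theorem 2.** *Assume (5). With probability at least $1-\delta$, trimmed dual averaging satisfies, for all $z^*\in\mathcal Z$ simultaneously,*
$$G(z^*)\le1440\,s^2L(5s)\left(\frac{\log(3/\delta)}{T}\right)^{1-1/\alpha},\qquad\text{where } s^2=\omega(z^*)+|z^*|^2+r_0^2.$$

No saddle point needs to exist. The factor $s^2L(5s)$ is the radius $s$ times the noise level on a ball of comparable radius. This is the form of the guarantee for a projected method that is told the right radius.

*Proof sketch.* The regularizer of Neu and Okolo cancels the average squared norm of the iterates, which suffices in expectation. Deviations, however, scale with the largest squared norm. Our penalty $\rho_t|z|$ cancels this quantity: on every sample path it subtracts $\Lambda(\rho_T)\rho_T^2/4$ from the regret. Since $\rho_t$ is monotone, a single maximal inequality then controls the noise, with no union bound over scales. The trimming step imitates truncation at the ideal level, which depends on the unknown $r_0$.

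Several ingredients come from earlier work. Zhang and Cutkosky (2022) use regularizers to cancel iterate-dependent deviation terms. Ivgi, Hinder and Carmon (2023) combine the running maximum with summation by parts. The trimming rule is a relative of the top-$k$ filter of van Erven et al. (2021). Data-dependent comparators are handled by the ghost iterates of Nemirovski et al. (2009).

We now specialize to the setting of Theorem 3.3 of Neu and Okolo. There, the Bregman divergences $\mathcal D_x,\mathcal D_y$ from the initial point are $\gamma_x$- and $\gamma_y$-strongly convex with respect to norms $\|\cdot\|_x,\|\cdot\|_y$. For certain norms $n_x,n_y$, the two blocks of the gradient satisfy
$$\mathbb E_t\|\tilde g_{t}^x\|_{x,*}^2\le L_0^2(1+n_y(y_t)^2),\qquad \mathbb E_t\|\tilde g_{t}^y\|_{y,*}^2\le L_0^2(1+n_x(x_t)^2).$$
Their theorem gives $\mathbb E\,G(z^*)\le\mathbb E\,B(z^*)$, where
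$$B(z)=\frac{2\mathcal D_x(x)}{\eta_xT}+\frac{2\mathcal D_y(y)}{\eta_yT}+\frac{\eta_xL_0^2}{\gamma_x}(1+n_y(y)^2)+\frac{\eta_yL_0^2}{\gamma_y}(1+n_x(x)^2).$$

**Corollary 3.** *In this setting, for any $\eta_x,\eta_y>0$, an instance of trimmed dual averaging satisfies, with probability at least $1-\delta$,*
$$G(z^*)\le C\sqrt{\log(3/\delta)}\;B(z^*)\qquad\text{for all }z^*\in\mathcal Z.$$

Theorem 2 can also be combined with splitting. Consider an unconstrained bilinear game such that, for positive constants $L_M,L_b,L_c$ and all $x,y$,
$$\mathbb E\|\hat My\|_2^\alpha\le L_M^\alpha\|y\|_2^\alpha,\quad \mathbb E\|\hat M^\top x\|_2^\alpha\le L_M^\alpha\|x\|_2^\alpha,\quad \mathbb E\|\hat b\|_2^\alpha\le L_b^\alpha,\quad\mathbb E\|\hat c\|_2^\alpha\le L_c^\alpha.\tag{6}$$
For $R_x\ge D_x$ and $R_y\ge D_y$, define
$$\Psi=R_x(L_MD_y+L_b)+R_y(L_MD_x+L_c).$$

**Corollary 4.** *Assume (6) and $T\ge\log(6/\delta)$, and suppose that there is a saddle point with $\|x^\circ\|_2\le D_x$ and $\|y^\circ\|_2\le D_y$. There is an algorithm, given only $L_M,\alpha,\delta$ and $T$, such that with probability at least $1-\delta$,*
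$$\operatorname{Gap}(R_x,R_y)\le C\,\Psi\left(\frac{\log(6/\delta)}{T}\right)^{1-1/\alpha}\qquad\text{for all }R_x\ge D_x,\ R_y\ge D_y.$$

### 3.3 Lower bounds

The next result applies to every algorithm, including one that sees the samples in full and knows all the parameters.

**Theorem 5.** *Let $\alpha\in(1,2]$, $\delta\in(0,1/4]$ and $T\ge\log\frac1{2\delta}$, and put $\gamma=\big(\frac{1}{2T}\log\frac1{2\delta}\big)^{1-1/\alpha}$. Suppose that $L_MD_y/L_b$ and $L_MD_x/L_c$ lie in $[\gamma,1/\gamma]$, and let $R_x\ge D_x$ and $R_y\ge D_y$. For every algorithm using $T$ samples, there is a bilinear game on $\mathbb R\times\mathbb R$ that satisfies (6), has a saddle point with $|x^\circ|\le D_x$ and $|y^\circ|\le D_y$, and for which*
$$\mathbb P\big(\operatorname{Gap}(R_x,R_y)\ge\gamma\Psi/4\big)\ge\delta.$$

For fixed positive parameters, the condition on the ratios holds for all large $T$. Corollary 4 is therefore optimal up to a constant, and so is Theorem 2 for constant $L$. Taking $\alpha=2$ and $\delta=1/4$ shows that all the $1/\sqrt T$ terms in Theorem 1 are necessary.

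Now take $L_M=L_b=L_c=1$ and let all four radii equal $R$. Theorem 5 gives a game with
$$\mathbb E\operatorname{Gap}(R,R)=\Omega\big(R^2/\sqrt T\big)\qquad\text{for each }1\le R\le\sqrt T.$$
Thus no bound of the form $\widetilde O((R_x+R_y+1)/\sqrt T)$ holds with constants that depend only on $L_M,L_b,L_c$. Together with Theorem 1, this answers the question of Neu and Okolo for bilinear games. The optimal rate is linear in each radius separately, and attaining it requires knowledge of neither.

## 4 Application to average-reward Markov decision processes

Consider the planning problem of Neu and Okolo (2024, Section 4). There are $S$ states and $A$ actions, the rewards $r$ lie in $[0,1]$, and the transition matrix $P$ is accessed through a simulator. Every policy $\pi$ has a unique stationary distribution, with gain $J(\pi)$ and bias function $v^\pi$. The objective is
$$f(v,\mu)=\langle\mu,\;r+Pv-Ev\rangle,\qquad v\in\mathbb R^S,\ \mu\in\Delta_{SA},$$
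where $(Ev)(s,a)=v(s)$. Their unbiased gradient estimates use $SA+1$ simulator queries, and satisfy $\|\tilde g^v\|_2^2\le2$ and $\|\tilde g^\mu\|_\infty\le1+2\|v\|_\infty$.

Let $\bar\pi(a|s)\propto\bar\mu(s,a)$ be the output policy. Let $\mu^*$ be the stationary state-action distribution of an optimal policy $\pi^*$. Following Cheng et al. (2020), Neu and Okolo show that
$$J(\pi^*)-J(\bar\pi)=G(v^{\bar\pi},\mu^*).\tag{7}$$
This comparator is random and has unknown size. Theorem 2 covers it, because the bound holds for all comparators at once.

**Corollary 6.** *Without knowledge of the bias span, trimmed dual averaging returns a policy such that, with probability at least $1-\delta$,*
$$J(\pi^*)-J(\bar\pi)\le C\big(1+\|v^{\bar\pi}\|_\infty^2\big)\sqrt{\frac{(S+\log A)\log(3/\delta)}{T}}.$$

This is a high-probability counterpart of their Theorem 4.1. We include it as an illustration. For tabular problems, the model-based methods of Zurek and Chen (2025) need fewer queries.

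## 5 Discussion

The product rate rests on identity (3). We claim it only for unconstrained bilinear games and for comparator sets that contain a saddle point. For smaller comparators, the quadratic bounds of Neu and Okolo or of Theorem 2 can be better.

Theorem 2 applies to all convex-concave games that satisfy (5), but it needs $T$, $\delta$, $\alpha$ and the growth function $L$ as inputs. Its constants are large, and we have not tried to reduce them. For constant $L$, it retains the additive term $Lr_0^2$ of Neu and Okolo. Jacobsen and Cutkosky (2023) replace this term, for pathwise bounded gradients, by one that is linear in the comparator up to logarithms. It would be interesting to obtain that refinement under (5), together with an anytime version.

## A Proofs of the results in Section 3

### A.1 Proof of Theorem 1

Consider the first run, and write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|_2^2)^{1/2}$. The mean operator is $F_1(z)=W(z-z^\circ)$, where
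$$W=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad z^\circ=(0,y^\circ).$$
Let $\xi_t$ and $\zeta_t$ be the errors of the evaluations at $z_t$ and $w_t$, and let $d_t=z_t-z^\circ$. Then
$$w_t-z^\circ=(I-\eta W)d_t-\eta\xi_t,\qquad d_{t+1}=Qd_t+\eta^2W\xi_t-\eta\zeta_t,$$
where $Q=I-\eta W+\eta^2W^2$. Since $W$ is skew-symmetric and $\eta\|W\|_{\rm op}\le1$, we have $\|I-\eta W\|_{\rm op}\le\sqrt2$ and
$$Q^\top Q=I-\eta^2W^\top W+\eta^4(W^\top W)^2\preceq I.$$

All second moments are finite, by induction on $t$. Define
$$\Delta=\max_{t\le N+1}\|d_t\|_{L^2},\qquad \nu=\sigma_M(\Delta+D_y)+\sigma_b.$$
By (4) and Minkowski's inequality, $\|\xi_t\|_{L^2}\le\nu$. Since $\eta\sigma_M\le1/5$, we also have
$$\|\zeta_t\|_{L^2}\le\sigma_M\big(\sqrt2\Delta+\eta\nu+D_y\big)+\sigma_b\le2\nu.$$

The three terms in the expression for $d_{t+1}$ are orthogonal in $L^2$, because each error has mean zero given everything before it. Hence $\|d_{t+1}\|_{L^2}^2\le\|d_t\|_{L^2}^2+5\eta^2\nu^2$, and so
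$$\Delta\le D_y+\eta\nu\sqrt{5N}.$$
We have $\sigma_M\eta\sqrt{5N}\le1/2$. Substituting the last display into the definition of $\nu$ therefore gives $\nu\le4\sigma_MD_y+2\sigma_b$.

Let $\bar w=\frac1N\sum_tw_t$. Summing the updates and using that $F_1$ is affine, we get
$$F_1(\bar w)=\frac{z_1-z_{N+1}}{\eta N}-\frac1N\sum_{t=1}^N\zeta_t.$$
The $\zeta_t$ are orthogonal in $L^2$, so
$$\|F_1(\bar w)\|_{L^2}\le\frac{D_y+\Delta}{\eta N}+\frac{2\nu}{\sqrt N}\le\frac{2D_y}{\eta N}+\frac{(\sqrt5+2)\nu}{\sqrt N}\le\varepsilon_y.$$

The first block of $F_1(\bar w)$ is $M\bar y+b$, so $\|M\bar y+b\|_{L^2}\le\varepsilon_y$. The same argument for the second run gives $\|M^\top\bar x-c\|_{L^2}\le\varepsilon_x$. The first claim now follows from (3) and the Cauchy–Schwarz inequality. For the second, note that $\|x^*-x^\circ\|_2\le2R_x$ and $\|y^*-y^\circ\|_2\le2R_y$ on the comparator set. ∎

### A.2 Proof of Theorem 2

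We use Lemmas 7 and 8 from Appendix C. Put
$$c_0=480,\qquad\tau=(T/\ell)^{1/\alpha}\ge1,\qquad\kappa=\ell\tau.$$
Then $\Lambda(\rho)=c_0\kappa L(\rho)$ and $T\le\ell\tau^2\le\kappa^2$.

**The algorithm is well defined.** The point $z_t(\rho)$ minimizes $\omega(z)+\langle\theta_{t-1},z\rangle/\Lambda(\rho)+\rho|z|$. A small change in $\rho$ perturbs this strongly convex function by a function with small Lipschitz constant. Thus $z_t(\rho)$ is continuous in $\rho$. It equals $0$ once $\rho\Lambda(\rho)>\|\theta_{t-1}\|_*$. Hence $\rho_t$ exists, and $|z_t|=\rho_t$ whenever $\rho_t>\rho_{t-1}$. It follows that Lemma 7 applies to the losses $\hat g_t$, with $\Lambda_t=\Lambda(\rho_t)$ and $\beta_t=\rho_t\Lambda_t$.

**Ideal truncation and ghost iterates.** Define
$$\sigma_t=(r_0+\rho_t)L(\rho_t),\qquad X_t=\frac{\|\tilde g_t\|_*}{\tau\sigma_t},\qquad g_t^\circ=\tilde g_t\mathbf 1\{X_t\le1\},\qquad e_t=g_t-g^\circ_t.$$
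The sequence $\sigma_t$ is predictable and nondecreasing. By (5), we have $\mathbb E_tX_t^\alpha\le\ell/T$ and $\|g_t\|_*\le\sigma_t$.

Let $\beta'_0=0$. For $t\ge1$, let $\beta_t'$ be the smallest $\beta\ge\beta'_{t-1}$ such that the minimizer over $\mathcal Z$ of
$$\Big\langle\sum_{i<t}e_i,\,z\Big\rangle+\Lambda_t\omega(z)+\beta|z|$$
satisfies $|z|\le\beta/\Lambda_t$. Call this minimizer $z_t'$. By the same continuity argument, these predictable sequences exist and satisfy the hypotheses of Lemma 7 for the losses $e_t$.

Set $p_t=\Lambda_t(z_t-z_t')/(\beta_t+\beta_t')$, with $p_t=0$ if the denominator is zero. Then $p_t$ is predictable and $\|p_t\|\le1$. Define $N_t=\sum_{i\le t}\langle e_i,p_i\rangle/(\tau\sigma_i)$. By Lemma 8, with probability at least $1-3e^{-\ell}=1-\delta$,
$$\sum_{t=1}^T\min(X_t,1)^2\le3\ell\qquad\text{and}\qquad\max_{t\le T}|N_t|\le2\ell.\tag{8}$$
The rest of the proof is deterministic on this event.

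**The effect of trimming.** By (8), at most $m$ rounds have $X_t>1$. Suppose that $X_t>2$. Every earlier round $i$ of the same class has
$$\|\tilde g_i\|_*>\|\tilde g_t\|_*/2>\tau\sigma_t\ge\tau\sigma_i,$$
and so $X_i>1$. Round $t$ is therefore among the first $m$ of its class, and $\hat g_t=0$.

Consequently $\|\hat g_t\|_*\le2\tau\sigma_t\min(X_t,1)$ in every round. Also, $\|e_t\|_*\le\sigma_t+\tau\sigma_t\min(X_t,1)$. Together with (8), these bounds give
$$\sum_t\frac{\|\hat g_t\|_*^2+\|e_t\|_*^2}{\sigma_t^2}\le12\ell\tau^2+2T+6\ell\tau^2\le20\kappa^2.\tag{9}$$

The vectors $\hat g_t$ and $g_t^\circ$ differ in two kinds of rounds.

- A gradient with $X_t>1$ is kept. This happens at most $m$ times, and each such gradient has norm at most $2\tau\sigma_T$.
- A gradient with $X_t\le1$ is discarded. Such gradients have norm at most $\tau\sigma_T$, and there are at most $m$ of them per class. The class containing the value $\tau\sigma_T$ contributes at most $m\tau\sigma_T$. By a geometric sum, the lower classes contribute at most $2m\tau\sigma_T$.

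Therefore
$$\sum_t\|g_t^\circ-\hat g_t\|_*\le5m\tau\sigma_T\le15\kappa\sigma_T.\tag{10}$$

**Decomposition of the gap.** Fix any $z^*\in\mathcal Z$. Since $f$ is convex-concave, $T\,G(z^*)\le\sum_t\langle g_t,z_t-z^*\rangle$. This sum equals
$$\sum_t\langle\hat g_t,z_t-z^*\rangle+\sum_t\langle e_t,z_t'-z^*\rangle+\sum_t\langle e_t,z_t-z_t'\rangle+\sum_t\langle g_t^\circ-\hat g_t,z_t-z^*\rangle.$$
Abbreviate
$$\Lambda=\Lambda_T,\quad\rho=\rho_T,\quad\rho'=\beta_T'/\Lambda,\quad a=r_0+\rho,\quad\psi=\omega(z^*)+|z^*|^2.$$

Since $L$ is nondecreasing, $\sigma_t^2/\Lambda_t\le\Lambda a^2/(c_0\kappa)^2$. By Lemma 7 and (9), the first two sums total at most
$$\Lambda\Big(2\psi-\frac{\rho^2+\rho'^2}{4}+\frac{10a^2}{c_0^2}\Big).$$

The third sum equals $\sum_tq_t(N_t-N_{t-1})$, where
$$q_t=\frac{\tau\sigma_t(\beta_t+\beta'_t)}{\Lambda_t}=\frac{(r_0+\rho_t)(\beta_t+\beta_t')}{c_0\ell}.$$
The weights $q_t$ are nonnegative and nondecreasing. By summation by parts and (8), the third sum is at most
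$$2q_T\max_t|N_t|\le\frac{4\Lambda a(\rho+\rho')}{c_0}.$$

By (10), the fourth sum is at most $15\Lambda a(\rho+|z^*|)/c_0$.

**Eliminating the norms of the iterates.** Using $\rho\le a$ and the inequality of arithmetic and geometric means,
$$\frac{10a^2}{c_0}+19a\rho+4a\rho'+15a|z^*|\le30a^2+2\rho'^2+8|z^*|^2.$$
Moreover, $30a^2\le60r_0^2+60\rho^2$. Adding the four sums with $c_0=480$ gives
$$T\,G(z^*)\le\Lambda\Big(2\psi+\frac{|z^*|^2}{60}+\frac{r_0^2}{8}-\frac{\rho^2}{8}\Big)\le\Lambda\Big(3s^2-\frac{\rho^2}8\Big).$$
If $\rho>5s$, the right-hand side is negative. Otherwise $\Lambda\le480\kappa L(5s)$. Since $\kappa/T=(\ell/T)^{1-1/\alpha}$, the claim follows in both cases. ∎

### A.3 Proof of Corollary 3

Let $k_x=\eta_xL_0^2/\gamma_x$ and $k_y=\eta_yL_0^2/\gamma_y$, and define
$$\omega(z)=\frac{\mathcal D_x(x)}{\eta_xT}+\frac{\mathcal D_y(y)}{\eta_yT},\qquad \|z\|^2=\frac{\gamma_x\|x\|_x^2}{\eta_xT}+\frac{\gamma_y\|y\|_y^2}{\eta_yT},$$
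$$|z|^2=\|z\|^2+k_xn_y(y)^2+k_yn_x(x)^2,\qquad r_0^2=k_x+k_y.$$
Then $\omega$ is $1$-strongly convex with respect to $\|\cdot\|$, and
$$\mathbb E_t\|\tilde g_t\|_*^2\le T\big(k_x(1+n_y(y_t)^2)+k_y(1+n_x(x_t)^2)\big)\le T(r_0+|z_t|)^2.$$
So (5) holds with $\alpha=2$ and $L\equiv\sqrt T$. Strong convexity gives $\|z\|^2\le2\omega(z)$, and hence $s^2\le\frac32B(z^*)$. The claim follows from Theorem 2. ∎

### A.4 Proof of Corollary 4

Run trimmed dual averaging on $f_1$ and on $f_2$, with Euclidean norms, $\omega=\frac12\|\cdot\|_2^2$, $L\equiv2L_M$ and confidence parameter $\delta/2$. Take $\bar y$ from the first run and $\bar x$ from the second. Write $\varepsilon=(\log(6/\delta)/T)^{1-1/\alpha}$.

By (6) and Minkowski's inequality, the first run satisfies (5) with $r_0=L_b/(2L_M)$. Let $a=D_y+r_0$, and choose $x^*$ of norm $a$ pointing opposite to $M\bar y+b$. In the game $f_1$, the gap against $(x^*,y^\circ)$ equals $a\|M\bar y+b\|_2$, and this comparator has $s^2\le3a^2$. Theorem 2 therefore gives
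$$\|M\bar y+b\|_2\le C(L_MD_y+L_b)\,\varepsilon$$
with probability at least $1-\delta/2$. In the same way, the second run gives $\|M^\top\bar x-c\|_2\le C(L_MD_x+L_c)\,\varepsilon$. A union bound and (3) complete the proof. ∎

### A.5 Proof of Theorem 5

We hide a sign in a rare event, as is standard in lower bounds under moment conditions (Devroye et al., 2016; Carmon and Hinder, 2024). Let $p=\frac1{2T}\log\frac1{2\delta}\le\frac12$. Let $\Gamma$ equal $p^{-1/\alpha}$ with probability $p$, and $0$ otherwise. Then $\mathbb E\Gamma^\alpha=1$ and $\mathbb E\Gamma=\gamma$. The probability that $T$ independent copies all vanish is $(1-p)^T\ge e^{-2pT}=2\delta$.

One of the four terms of $\Psi$ is at least $\Psi/4$. By the symmetry between the players, we may assume that it is $R_xh$, where $h\in\{L_MD_y,L_b\}$. Set $\hat c=0$, and consider two games indexed by a sign.

- If $h=L_MD_y$, take $\hat M=\pm L_M\Gamma$ and $\hat b=\gamma L_MD_y$.
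- Otherwise, take $\hat M=\gamma L_b/D_y$ and $\hat b=\pm L_b\Gamma$.

The condition on $L_MD_y/L_b$ ensures (6). In both cases the saddle points are $(0,\mp D_y)$.

For any $\bar y$, the two values of $M\bar y+b$ have sum $2\gamma h$ in the first case and difference $2\gamma h$ in the second. At least one of them is therefore $\gamma h$ or more in absolute value. Conditionally on all copies of $\Gamma$ vanishing, the output has the same law in the two games. Hence, in one of the games, $|M\bar y+b|\ge\gamma h$ with probability at least $\delta$.

Finally, apply (3) with $y^*=y^\circ$ and $x^*=\pm R_x$. On this event it gives
$$\operatorname{Gap}(R_x,R_y)\ge R_x|M\bar y+b|\ge\gamma\Psi/4.\qquad∎$$

## B Proof of Corollary 6

Let $\mu_1$ be the uniform distribution, let $h=1+\log(SA)$, and write $z=(v,\nu)$ with $\nu=\mu-\mu_1$. Define
$$\omega(z)=\frac{\|v\|_2^2}{2S}+\frac{\mathrm{KL}(\mu\|\mu_1)}h,\qquad\|z\|^2=\frac{\|v\|_2^2}S+\frac{\|\nu\|_1^2}h,\qquad|z|^2=\|v\|_\infty^2+\frac{\|\nu\|_1^2}h.$$
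Then $\|\cdot\|\le|\cdot|$, and $\omega$ is $1$-strongly convex by Pinsker's inequality. The gradient estimates satisfy
$$\|\tilde g\|_*^2\le2S+h(1+2|z|)^2\le4(S+h)(1+|z|)^2.$$
Thus (5) holds with $\alpha=2$, $r_0=1$ and $L\equiv2\sqrt{S+h}$. The comparator in (7) has $s^2\le\frac32\|v^{\bar\pi}\|_\infty^2+6$, and Theorem 2 gives the claim. ∎

## C Auxiliary lemmas

**Lemma 7.** *Let $h_1,\dots,h_T$ be arbitrary loss vectors, and put $H_t=\sum_{i\le t}h_i$. Let $0<\Lambda_1\le\dots\le\Lambda_T$ and $0=\beta_0\le\beta_1\le\dots\le\beta_T$, and define*
$$z_t=\arg\min_{z\in\mathcal Z}\{\langle H_{t-1},z\rangle+\Lambda_t\omega(z)+\beta_t|z|\}.$$
*Suppose that $|z_t|=\beta_t/\Lambda_t$ whenever $\beta_t>\beta_{t-1}$. Then, for every $u\in\mathcal Z$,*
$$\sum_{t=1}^T\langle h_t,z_t-u\rangle\le\Lambda_T\big(\omega(u)+|u|^2\big)-\frac{\beta_T^2}{4\Lambda_T}+\sum_{t=1}^T\frac{\|h_t\|_*^2}{2\Lambda_t}.$$

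*Proof.* Set $\Lambda_0=\Lambda_1$ and
$$V_t(H)=\min_{z\in\mathcal Z}\{\langle H,z\rangle+\Lambda_t\omega(z)+\beta_t|z|\},$$
so that $V_0(0)=0$. Evaluating the objective of $V_{t-1}(H_{t-1})$ at $z_t$, and using $\omega\ge0$, we get
$$V_t(H_{t-1})-V_{t-1}(H_{t-1})\ge(\beta_t-\beta_{t-1})|z_t|=\frac{(\beta_t-\beta_{t-1})\beta_t}{\Lambda_t}\ge\frac{\beta_t^2-\beta_{t-1}^2}{2\Lambda_T}.$$
The objective minimized by $z_t$ is $\Lambda_t$-strongly convex, so
$$V_t(H_t)-V_t(H_{t-1})\ge\min_z\Big\{\langle h_t,z\rangle+\frac{\Lambda_t}2\|z-z_t\|^2\Big\}\ge\langle h_t,z_t\rangle-\frac{\|h_t\|_*^2}{2\Lambda_t}.$$
Summing both inequalities over $t$ gives
$$\sum_t\langle h_t,z_t\rangle\le V_T(H_T)-\frac{\beta_T^2}{2\Lambda_T}+\sum_t\frac{\|h_t\|_*^2}{2\Lambda_t}.$$
To finish, use $V_T(H_T)\le\langle H_T,u\rangle+\Lambda_T\omega(u)+\beta_T|u|$ and $\beta_T|u|\le\Lambda_T|u|^2+\beta_T^2/(4\Lambda_T)$. ∎

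**Lemma 8.** *In the notation of Appendix A.2, suppose that $\mathbb E_tX_t^\alpha\le\ell/T$, and that $p_t$ is predictable with $\|p_t\|\le1$. Then (8) holds with probability at least $1-3e^{-\ell}$.*

*Proof.* We have $\min(X_t,1)^2\le X_t^\alpha$, and $e^u\le1+2u$ on $[0,1]$. Therefore
$$\mathbb E_t\exp\big(\min(X_t,1)^2\big)\le e^{2\ell/T}.$$
By Markov's inequality, the first part of (8) fails with probability at most $e^{2\ell-3\ell}=e^{-\ell}$.

For the second part, let $Y_t=\langle\tilde g_t,p_t\rangle/(\tau\sigma_t)$ and $Y_t^\circ=Y_t\mathbf 1\{X_t\le1\}$. Then $|Y_t|\le X_t$ and $N_t-N_{t-1}=\mathbb E_tY_t-Y_t^\circ$. Since $1<\alpha\le2$,
$$|\mathbb E_tY_t-\mathbb E_tY_t^\circ|+\mathbb E_t(Y_t^\circ)^2\le\mathbb E_t\big[X_t\mathbf 1\{X_t>1\}+X_t^2\mathbf 1\{X_t\le1\}\big]\le\frac{\ell}{T}.$$
Using $e^u\le1+u+u^2$ on $[-1,1]$, we obtain $\mathbb E_t\exp(\pm(N_t-N_{t-1}))\le e^{\ell/T}$. Thus both processes $\exp(\pm N_t-t\ell/T)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality,
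$$\mathbb P\Big(\max_{t\le T}|N_t|>2\ell\Big)\le2e^{-\ell}.$$
A union bound completes the proof. ∎
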